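# Provable Local Acceleration of Concurrent Learning for Lyapunov-Based Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Momentum was recently added to concurrent learning (CL) for Lyapunov-based deep neural networks (DNNs). However, the rate certified for that law is at most affine in the excitation level $\lambda_e$, and its ultimate bound is shown here to exceed the radius of the weight search space for every feedforward network with a hidden layer. This paper develops a sampled-data momentum law for the same plant, controller, and observer, using one history-stack gradient per sampling period. The analysis assumes finite excitation with a known level, a sufficiently fast tracking loop, and explicit bounds on the data error and the initial error. The tracking and weight errors then converge exponentially to a ball, at a rate per period of order $\sqrt{\lambda_e}$ once the stack is fixed. The admissible initial error and the ultimate bound are the two roots of one quadratic, and the latter vanishes for an exact model with exact data. Over smooth models with the same derivative bounds, both roots become sharp as the tracking-driven adaptation gain tends to zero, and the order of the rate is optimal among laws that combine gradients with scalar gains. A restarted variant keeps the accelerated rate for rank-deficient stacks under a local error bound condition.

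**Index Terms**—Adaptive control, concurrent learning, deep neural networks, accelerated gradient methods, Lyapunov methods.

## I. Introduction

Lyapunov-based deep neural networks (Lb-DNNs) compensate for unknown dynamics by adjusting all layers online with laws obtained from a stability proof [2]. Laws driven only by the tracking error need not identify the dynamics. Concurrent learning (CL) addresses this by replaying a history stack of recorded data, so that finite excitation (FE) suffices for parameter convergence [3]. CL was extended to all layers of a DNN in [4] and to stored trajectory segments in [5]. Both use leakage toward zero, which biases the estimates.

The stack of a deep network is poorly conditioned, which motivates momentum. Higher-order tuners [6] and related momentum dynamics have been combined with recorded data for linearly parameterized models [7]–[9]. They have been applied without recorded data to nonlinearly parameterized models [10], [11]. The closest work is the Nesterov-accelerated concurrent learning (NACL) law of Papi and Patil [1], which combines momentum, recorded data, and all-layer adaptation. Its main theorem gives local exponential convergence to a ball when the Jacobian history stack has minimum eigenvalue at least $\lambda_e$.

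However, that theorem does not certify acceleration. Its rate is at most $\gamma_2+\gamma_1\lambda_e$, where $\gamma_1$ and $\gamma_2$ are the CL and leakage gains, and this is the dependence of a first-order law. Its hypotheses also force the leakage to dominate the data. Proposition 1 shows that, for a feedforward network with a hidden layer, its ultimate bound is therefore larger than the error of the estimate zero.

In optimization, the square-root rate of Nesterov's method [12], [13] has been extended to quasar-convex and related objectives [14]–[16], and locally to Polyak–Łojasiewicz objectives [17], [18]. Accelerated Gauss–Newton methods are studied in [19]. These results treat the optimizer in isolation. In CL, the weights are also driven by the tracking error, which they in turn drive. If the controller uses the filtered weights, as in [1], the filter lag produces a cross term with the tracking error. That term is dominated in [1] by making the filter fast, whereas acceleration requires a slow filter.

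This paper develops an accelerated CL law in which the two weight states exchange roles. The controller uses the unfiltered state, and the filtered state only determines where the stack gradient is evaluated. The cross term then disappears, and no normalization or matrix gain is needed. The stack is visited once per sampling period, so the rate cannot be inflated by rescaling time.

Let $\bar\sigma^2$ bound the stack eigenvalues, $\delta$ the data error, and $\rho_0$ the Taylor remainder coefficient. Under FE with known $\lambda_e$ and the gain, domain, and initial conditions of Theorem 1, the rate per period on a fixed stack is of order $\sqrt{\lambda_e}/\bar\sigma$. As the tracking-driven adaptation gain tends to zero, the ultimate bound and the admissible initial weight error tend to the roots of

$$\rho_0\chi^2-\sqrt{\lambda_e}\,\chi+\delta=0,$$

which must be real and distinct. Theorem 2 replaces the rank condition by a local error bound, at the cost of worse constants. Theorem 3 gives matching lower bounds over smooth models, for classes of laws defined in Section V. The guarantees are local in the weights and concern the developed law, not the law of [1].

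### A. Notation

The symbol $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces, and $v(t^-)$ is a left limit. For a compact convex set $\Theta$, $P_\Theta$ is the Euclidean projection onto $\Theta$. The operator $\operatorname{proj}\{\cdot\}$ projects onto the tangent cone of $\Theta$ at the current estimate.

## II. Problem Formulation and Control Design

### A. System Model

As in [1], the plant is

$$\ddot x=f(X)+u,\qquad X=[x^\top,\dot x^\top]^\top\in\mathbb R^{2n},\tag{1}$$

where $f$ is unknown and continuously differentiable. The reference $x_d$ is twice continuously differentiable, with $\|[x_d^\top,\dot x_d^\top]^\top\|\le\bar X_d$ and $\ddot x_d$ bounded. For $\alpha_1>0$, define

$$e\triangleq x-x_d,\qquad r\triangleq\dot e+\alpha_1e,\qquad \xi\triangleq[r^\top,e^\top]^\top .$$

Let $\Psi$ be a twice continuously differentiable DNN with weights in a compact convex set $\Theta\subset\mathbb R^{n_\theta}$, and let $\Omega_X\triangleq\{X:\|X\|\le\bar X\}$. A weight vector $\theta^*\in\Theta$ is called *ideal* if

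$$f(X)=\Psi(X,\theta^*)+\varepsilon(X),\qquad\|\varepsilon(X)\|\le\bar\varepsilon\quad\text{on }\Omega_X .\tag{2}$$

Fix an ideal $\theta^*$ and write $\tilde\theta\triangleq\theta^*-\hat\theta$, where $\hat\theta\in\Theta$ is the estimate. On $\Omega_X\times\Theta$, the Jacobian $\mathcal J\triangleq\partial\Psi/\partial\theta$ satisfies

$$\|\mathcal J(X,\theta)\|\le\bar{\mathcal J},\qquad\|\mathcal J(X,\theta)-\mathcal J(X,\theta')\|\le2\rho_0\|\theta-\theta'\|\tag{3}$$

for some $\bar{\mathcal J},\rho_0>0$. Explicit constants are given in [20].

### B. Closed-Loop Error System and Control Law Development

The controller of [1], [2] is retained:

$$u=\ddot x_d-\Psi(X,\hat\theta)-k_1r-e-\alpha_1\dot e,\qquad k_1>0.\tag{4}$$

For $X\in\Omega_X$, Taylor's theorem and (1)–(4) give

$$\dot r=\mathcal J(X,\hat\theta)\tilde\theta+R+\varepsilon-k_1r-e,\qquad\dot e=r-\alpha_1e,\tag{5}$$

with $\|R\|\le\rho_0\|\tilde\theta\|^2$. Let $\alpha_0\triangleq\min\{k_1,2\alpha_1\}$. The domain condition for a radius $\chi>0$ is

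$$\bar X_d+(1+\alpha_1)\max\Big\{\|\xi(t_0)\|,\ \frac{\bar{\mathcal J}\chi+\bar\varepsilon}{\sqrt{k_1\alpha_0}}\Big\}<\bar X.\tag{6}$$

**Lemma 1.** *Let (6) hold. If, at each time in $[t_0,t')$, $\hat\theta$ is within $\chi$ of an ideal weight vector, then $X\in\Omega_X$ on $[t_0,t']$.*

*Proof.* While $X\in\Omega_X$, the bound $\|f-\Psi(X,\hat\theta)\|\le\bar{\mathcal J}\chi+\bar\varepsilon$ and Young's inequality give

$$\tfrac{d}{dt}\|\xi\|^2\le-\alpha_0\|\xi\|^2+(\bar{\mathcal J}\chi+\bar\varepsilon)^2/k_1 .\tag{7}$$

Hence $\|\xi\|$ does not exceed the maximum in (6). Since $\|X\|\le\bar X_d+(1+\alpha_1)\|\xi\|$, the state cannot reach the boundary of $\Omega_X$. ∎

### C. Dynamic State-Derivative Observer

The observer of [1], [4] estimates $\ddot x$ by $\hat f+u$. With $\tilde r\triangleq r-\hat r$ and gains $\alpha_2,k_\Delta>0$, it can be written as

$$\dot{\hat r}=\hat f+u-\ddot x_d+\alpha_1\dot e+\alpha_2\tilde r,\qquad \hat f=k_\Delta\tilde r+(k_\Delta\alpha_2+1)\int_{t_0}^t\tilde r .\tag{8}$$

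This form allows $u$ to jump. Let $z\triangleq[\tilde r^\top,(f-\hat f)^\top]^\top$ and $\lambda_o\triangleq\min\{k_\Delta,2\alpha_2\}$. While $X\in\Omega_X$, the input (4) is bounded. Thus $\|\frac{d}{dt}f(X)\|\le\delta_f$ for a constant $\delta_f$ that does not depend on the observer gains.

**Lemma 2** ([4]). *If $k_\Delta\lambda_o\delta_\Delta^2>\delta_f^2$, there is a time $t_\Delta$ such that $\|z(t)\|\le\delta_\Delta$ whenever $t\ge t_\Delta$ and $X\in\Omega_X$ on $[t_0,t]$.*

*Proof.* By (8), $\dot{\tilde r}=f-\hat f-\alpha_2\tilde r$ and $\dot{\hat f}=\tilde r+k_\Delta(f-\hat f)$. Hence $\frac{d}{dt}\|z\|^2\le-\lambda_o\|z\|^2+\delta_f^2/k_\Delta$, and the comparison lemma applies. ∎

## III. Accelerated CL Adaptation Law

A history stack consists of pairs $(X_i,\hat f_i)$, $i=1,\dots,N$, with $X_i\in\Omega_X$ and $\|\hat f_i-f(X_i)\|\le\delta_\Delta$. The pairs may be prerecorded, or recorded from (8) after $t_\Delta$ under the gain condition of Lemma 2. In the second case, the required accuracy holds as long as $X$ has remained in $\Omega_X$, which the proofs below establish. Define

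$$F(\theta)\triangleq\frac1{\sqrt N}\big[\Psi(X_i,\theta)-\hat f_i\big]_{i=1}^N,\qquad \Phi(\theta)\triangleq F'(\theta)^\top F'(\theta).$$

The matrix $\Phi$ is the averaged Jacobian history stack of [1]. With $\delta\triangleq\bar\varepsilon+\delta_\Delta$, all $\theta,y\in\Theta$ satisfy

$$\|F(\theta^*)\|\le\delta,\qquad\|F(\theta)-F(y)-F'(y)(\theta-y)\|\le\rho_0\|\theta-y\|^2.\tag{9}$$

Let $\bar\sigma$ be any upper bound on $\|F'\|$ over $\Theta$ and over the stacks used. The value $\bar{\mathcal J}$ is always admissible.

The stack is used at the instants $T_k\triangleq\mathcal T+kh$, $k\ge0$, where $\mathcal T>t_0$ and $h>0$. It may be changed at any of them. Let $\ell\triangleq9\bar\sigma^2$ and select $\mu\in[0,\bar\sigma^2]$. Starting from $c_0=0$, the scalar gains are

$$s_k=\begin{cases}1/\ell,&c_k=0,\\[2pt] \dfrac{c_k}{4+\sqrt{\ell c_k}},&c_k>0,\end{cases}\qquad \beta_k=\mu s_k,\qquad c_k^+=(1-\beta_k)c_k+s_k,\qquad\tau_k=\frac{s_k}{c_k^+}.\tag{10}$$

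Here $c_{k+1}=c_k^+$, except that $c_{k+1}$ is reset to zero if the stack is changed at $T_{k+1}$.

With $\hat\theta_k^-\triangleq\hat\theta(T_k^-)$ and $\Lambda_0=\hat\theta_0^-$, the update at $T_k$ is designed as

$$\begin{aligned}y_k&=(1-\tau_k)\Lambda_k+\tau_k\hat\theta_k^-,\\ \hat\theta(T_k)&=P_\Theta\big[\hat\theta_k^--s_kF'(y_k)^\top F(y_k)-\beta_k(\hat\theta_k^--y_k)\big],\\ \Lambda_{k+1}&=(1-\tau_k)\Lambda_k+\tau_k\hat\theta(T_k).\end{aligned}\tag{11}$$

At all other times, the weights follow the tracking error:

$$\dot{\hat\theta}=\operatorname{proj}\{\gamma(t)\mathcal J^\top(X,\hat\theta)r\},\qquad\gamma(t)=\begin{cases}\bar\gamma,&t<\mathcal T,\\ \bar\gamma(1-\beta_k)^{(T_{k+1}-t)/h},&t\in[T_k,T_{k+1}),\end{cases}\tag{12}$$

where $\bar\gamma>0$. Between sampling instants, the closed loop is a locally Lipschitz perturbation of a normal-cone inclusion. It therefore has a unique absolutely continuous solution, which continues as long as it is bounded [21]. Since $\theta^*\in\Theta$, $\tilde\theta^\top\operatorname{proj}\{v\}\ge\tilde\theta^\top v$ for all $v$.

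The recursion (11) is the similar-triangles form of Nesterov's method [13], with a schedule chosen for the nonconvex loss. Its leakage acts toward filtered weights, as in low-frequency learning [22]. The variation of $\gamma$ lets the tracking and weight terms of the Lyapunov function contract by the same factor.

**Assumption 1 (Finite Excitation).** A constant $\lambda_e=\sigma^2$, with $0<\sigma\le\bar\sigma$, is known such that $\lambda_{\min}(\Phi(y_k))\ge\lambda_e$ at every sampling instant.

This is the FE condition of [1], imposed at the weights where the developed law evaluates the stack. Remark 1 reduces it to one test per stack.

**Lemma 3.** *Let $\omega\triangleq\sqrt\mu/(4\sqrt\mu+3\bar\sigma)\le1/7$. For all $k$,*

$$s_k\ge\frac1{5\ell},\qquad \beta_k\le\min\{\tau_k,\omega\},\qquad\ell s_k\tau_k\le1,\qquad\tau_k\in(0,\tfrac15]\cup\{1\}.\tag{13}$$

*In the absence of resets, for all $k\ge1$,*

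$$\sum_{j<k}(1-\mu c_j)\le3\big(4+\sqrt{\ell c_k}\big),\qquad\sum_{j<k}\beta_j\ge\omega k-3.\tag{14}$$

*Proof.* The identity $1-\mu c_k^+=(1-\beta_k)(1-\mu c_k)$ gives $\mu c_k^+<1$ by induction. Hence $c_k^+\ge c_k$ and $\beta_k=\mu c_k^+\tau_k\le\tau_k$. Let $\nu_k\triangleq\sqrt{\ell c_k}$, which is either zero or at least one.

If $\nu_k=0$, then $\tau_k=1$, $s_k=1/\ell$, and $\beta_k=\mu/\ell\le\omega$. Otherwise, $\ell s_k=\nu_k^2/(4+\nu_k)$ and $\tau_k\le1/(4+\nu_k)$. For $\mu>0$, also $\nu_k\le\sqrt{\ell/\mu}=1/\omega-4$. These relations give (13) and $\beta_k\ge\omega\mu c_k$.

Without resets, $\nu_1=1$ and $\nu_{j+1}^2=\nu_j^2(1+a_j)$ for $j\ge1$, where $a_j\triangleq(1-\mu c_j)/(4+\nu_j)\le1/5$. Since $\ln(1+a_j)\ge0.9a_j$,

$$(\nu_{j+1}+4\ln\nu_{j+1})-(\nu_j+4\ln\nu_j)\ge(\nu_j+4)\ln\frac{\nu_{j+1}}{\nu_j}\ge0.45(1-\mu c_j).$$

Summing and using $4\ln\nu\le\nu/3+5.94$ bounds the first sum in (14) by $1+(4\nu_k/3+4.94)/0.45\le3(4+\nu_k)$. The second bound follows from $\omega-\beta_j\le\omega(1-\mu c_j)$ and $\omega(4+\nu_k)\le1$. ∎

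## IV. Stability Analysis

The candidate Lyapunov function contains the stack loss at the filtered weights:

$$V(t)\triangleq\gamma(t)\|\xi\|^2+\|\tilde\theta\|^2+c_k^+\|F(\Lambda_{k+1})\|^2,\qquad t\in[T_k,T_{k+1}).\tag{15}$$

For $t<\mathcal T$, the last term is omitted. The following lemma bounds the effect of (11) without assuming that $\|F\|^2$ is convex. Define

$$M_k\triangleq(1-\tau_k)\|\Lambda_k-\theta^*\|^2+\tau_k\|\hat\theta_k^--\theta^*\|^2 .$$

**Lemma 4.** *Let $\rho_0\delta\le\bar\sigma^2$ and $\rho_0\sqrt{M_k}\le\sigma\le\bar\sigma$. Suppose that either $\mu=0$, or $\mu=\sigma^2$ and $\lambda_{\min}(\Phi(y_k))\ge\sigma^2$. Then*

$$\begin{aligned}c_k^+\|F(\Lambda_{k+1})\|^2+\|\tilde\theta(T_k)\|^2\le{}&(1-\beta_k)\big(c_k\|F(\Lambda_k)\|^2+\|\tilde\theta(T_k^-)\|^2\big)\\&+s_k(\delta+\rho_0M_k)^2 .\end{aligned}\tag{16}$$

*Proof.* Drop the index $k$, and write $a=\hat\theta_k^-$, $b=\hat\theta(T_k)$, and $\Lambda^+=\Lambda_{k+1}$. Let $d\triangleq y-\theta^*$ and $v\triangleq\tau(1-\tau)\|a-\Lambda\|^2$. Then

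$$M=\|d\|^2+v.\tag{17}$$

Define the affine function $L(\theta)\triangleq\|F(y)\|^2+2F(y)^\top F'(y)(\theta-y)$. It satisfies

$$\|F(\theta)\|^2-L(\theta)=\|F(\theta)-F(y)\|^2+2F(y)^\top\big[F(\theta)-F(y)-F'(y)(\theta-y)\big].$$

Since $\rho_0\|F(y)\|\le\rho_0(\bar\sigma\|d\|+\delta)\le2\bar\sigma^2$, (9) gives, for $\theta\in\Theta$,

$$-2\rho_0\|F(y)\|\,\|\theta-y\|^2\le\|F(\theta)\|^2-L(\theta)\le5\bar\sigma^2\|\theta-y\|^2.\tag{18}$$

By (10) and (11),

$$c^+L(\Lambda^+)=(1-\beta)cL(\Lambda)+sL(b),\qquad\Lambda^+-y=\tau(b-a),\qquad(1-\beta)c\|\Lambda-y\|^2=sv .$$

Apply the upper bound in (18) at $\Lambda^+$ and the lower bound at $\Lambda$. Because $5\bar\sigma^2c^+\tau^2=\frac59\ell s\tau\le\frac59$,

$$c^+\|F(\Lambda^+)\|^2\le(1-\beta)c\|F(\Lambda)\|^2+2s\rho_0v\|F(y)\|+sL(b)+\tfrac59\|b-a\|^2 .\tag{19}$$

The point $b$ minimizes $sL(\theta)+(1-\beta)\|\theta-a\|^2+\beta\|\theta-y\|^2$ over $\Theta$. This function has Hessian $2I$, so its value at $\theta^*$ exceeds its value at $b$ by at least $\|b-\theta^*\|^2$. That is,

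$$\begin{aligned}sL(b)+\|b-\theta^*\|^2\le{}&sL(\theta^*)+(1-\beta)\|a-\theta^*\|^2+\beta\|d\|^2\\&-(1-\beta)\|b-a\|^2-\beta\|b-y\|^2 .\end{aligned}\tag{20}$$

By (13), $\frac49-\beta\ge\beta$, and either $\tau\le\frac15$ or $v=0$. Hence

$$(\tfrac49-\beta)\|b-a\|^2+\beta\|b-y\|^2\ge\tfrac\beta2\|a-y\|^2=\tfrac\beta2(1-\tau)^2\|a-\Lambda\|^2\ge2\beta v .$$

Adding (19) and (20) therefore yields (16) with $(\delta+\rho_0M)^2$ replaced by

$$\Xi\triangleq L(\theta^*)+2\rho_0v\|F(y)\|+\mu\|d\|^2-2\mu v .$$

It remains to bound $\Xi$. Let $g\triangleq\|F'(y)d\|$ and $w\triangleq\delta+\rho_0\|d\|^2$. By (9), $\|F(y)-F'(y)d\|\le w$. Thus $\|F(y)\|\le g+w$ and

$$L(\theta^*)=\|F(y)-F'(y)d\|^2-g^2\le w^2-g^2 .$$

Completing the squares gives

$$\Xi\le(w+\rho_0v)^2-(g-\rho_0v)^2+\mu\|d\|^2-2\mu v .$$

By (17), $w+\rho_0v=\delta+\rho_0M$, which settles the case $\mu=0$. If $\mu=\sigma^2$, then $g\ge\sigma\|d\|$ and $\rho_0\|d\|\le\sigma$, so

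$$(g-\rho_0v)^2\ge2\sigma\|d\|(g-\rho_0v)-\sigma^2\|d\|^2\ge\mu\|d\|^2-2\mu v .$$

In both cases $\Xi\le(\delta+\rho_0M)^2$. ∎

Select the gains so that

$$\alpha_0h\ge\sigma/\bar\sigma .\tag{21}$$

This requires the tracking loop to be at least as fast as the learning rate being certified. It can always be met by enlarging $\bar\sigma$, at the cost of a slower rate. Define

$$\eta\triangleq\frac{45\bar\gamma h\bar\sigma^2}{k_1},\qquad\sigma_\eta\triangleq\frac{\sigma}{\sqrt{1+\eta}},\qquad\chi_\pm\triangleq\frac{\sigma_\eta\pm\sqrt{\sigma_\eta^2-4\rho_0\delta}}{2\rho_0}.\tag{22}$$

The numbers $\chi_\pm$ are the roots of $\rho_0\chi^2-\sigma_\eta\chi+\delta$, a majorant of the kind used in the Newton–Kantorovich theorem [23]. When they are real, $\chi_-\le2\delta/\sigma_\eta$. The initial condition for a radius $\chi$ is

$$\|\tilde\theta(t_0)\|^2+\bar\gamma\|\xi(t_0)\|^2+\frac{\bar\gamma(\mathcal T-t_0)}{k_1}(\bar\varepsilon+\rho_0\chi^2)^2<\chi^2 .\tag{23}$$

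If $\|\tilde\theta(t_0)\|<\chi$, it holds for all sufficiently small $\bar\gamma$. Let $n_s(t)$ be one plus the number of stack changes in $(\mathcal T,t]$.

**Theorem 1.** *Consider the plant (1) with the controller (4), the observer (8), and the law (10)–(12) with $\mu=\lambda_e$. Let Assumption 1 and (21) hold, and let $4\rho_0\delta<\sigma_\eta^2$. Suppose that (6) and (23) hold for some $\chi\in(\chi_-,\chi_+)$. Then the solution exists for all $t\ge t_0$, with $X\in\Omega_X$ and $\|\tilde\theta\|<\chi$. For $t\ge\mathcal T$,*

$$\|\tilde\theta(t)\|^2+\tfrac67\bar\gamma\|\xi(t)\|^2\le\chi_-^2+(\chi^2-\chi_-^2)\exp(-\varrho S(t)),\tag{24}$$

*where*

$$\varrho\triangleq\frac{\chi_+-\chi}{2(\chi_++\chi_-)},\qquad S(t)\triangleq\max\Big\{\frac{\sqrt{\lambda_e}}{4\sqrt{\lambda_e}+3\bar\sigma}\,\frac{t-\mathcal T}h-3n_s(t),\ \ \frac{\lambda_e}{45\bar\sigma^2}\,\frac{t-\mathcal T}h\Big\}.$$

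*Moreover,*

$$\limsup_{t\to\infty}\frac1{t-\mathcal T}\int_{\mathcal T}^t\|\xi\|^2\le\frac{27\,\sigma\bar\sigma\,\chi_-^2}{\eta\,k_1\alpha_0}.\tag{25}$$

*Proof. One sampling period.* Suppose $X\in\Omega_X$. By (13) and (21),

$$\frac{\dot\gamma}\gamma\le\frac{\omega}{(1-\omega)h}\le\frac{\sigma}{3\bar\sigma h}\le\frac{\alpha_0}3,\qquad\tfrac67\bar\gamma\le\gamma\le\bar\gamma .$$

Differentiate (15) along (5) and (12). The terms $\pm2\gamma r^\top\mathcal J\tilde\theta$ cancel, and Young's inequality gives, almost everywhere,

$$\dot V\le-\tfrac23\alpha_0\gamma\|\xi\|^2+\frac{\bar\gamma}{k_1}\big(\bar\varepsilon+\rho_0\|\tilde\theta\|^2\big)^2.\tag{26}$$

At $T_k$, the error $\xi$ is continuous and $\gamma$ is multiplied by $1-\beta_k$. A stack change only removes the loss term from $V(T_k^-)$. Hence, whenever Lemma 4 applies,

$$V(T_k)\le(1-\beta_k)V(T_k^-)+s_k(\delta+\rho_0M_k)^2 .\tag{27}$$

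Suppose also that $t\in[T_k,T_{k+1})$, that $M_k\le m$, and that $\|\tilde\theta\|^2\le m$ on $[T_k,t]$. Since $\bar\gamma h/k_1\le\eta s_k$ by (13), combining (26) and (27) yields

$$V(t)+\tfrac23\alpha_0\int_{T_k}^t\gamma\|\xi\|^2\le(1-\beta_k)V(T_k^-)+s_k(1+\eta)(\delta+\rho_0m)^2 .\tag{28}$$

The last term equals $\beta_k\varphi(m)$, where $\varphi(m)\triangleq(\delta+\rho_0m)^2/\sigma_\eta^2$. Because $\chi$ lies between the roots, $\varphi(\chi^2)<\chi^2$.

*Invariance.* As long as $V\le\chi^2$, Lemma 1 gives $X\in\Omega_X$. The solution is then bounded, and all samples recorded so far satisfy (9). By (23) and (26), $V<\chi^2$ on $[t_0,\mathcal T)$.

Assume that $V<\chi^2$ on $[t_0,T_k)$ and that $\|\Lambda_k-\theta^*\|\le\chi$, as is true for $k=0$. Then $M_k\le\chi^2$. Lemma 4 applies because $\rho_0\chi<\rho_0\chi_+\le\sigma$ and $\rho_0\delta<\sigma^2$. By (27) and (28),

$$V(t)\le(1-\beta_k)\chi^2+\beta_k\varphi(\chi^2)<\chi^2$$

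at $t=T_k$, and afterwards for as long as $V\le\chi^2$. By continuity, this bound holds on all of $[T_k,T_{k+1})$. Convexity gives $\|\Lambda_{k+1}-\theta^*\|\le\chi$, which completes the induction.

*Rate.* Let $p\triangleq1-\varrho$. For $m\in[\chi_-^2,\chi^2]$,

$$\sqrt{\varphi(m)}-\chi_-=\frac{m-\chi_-^2}{\chi_++\chi_-},\qquad\sqrt{\varphi(m)}+\chi_-\le\chi+\chi_- .$$

Multiplying these relations gives

$$\varphi(m)-\chi_-^2\le(1-2\varrho)(m-\chi_-^2)\le p^2(m-\chi_-^2).\tag{29}$$

Define $E_0\triangleq(\chi^2-\chi_-^2)/p$ and $E_{k+1}\triangleq(1-\varrho\beta_k)E_k$. The bounds

$$V(T_k^-)\le\chi_-^2+pE_k,\qquad\|\Lambda_k-\theta^*\|^2\le\chi_-^2+E_k\tag{30}$$

hold for $k=0$. Assume them for $k$, and let $Z\triangleq\sup_{[T_k,T_{k+1})}V-\chi_-^2$. Applying (28) and (29) with $m=\min\{\chi^2,\chi_-^2+\max\{E_k,Z\}\}$ gives

$$Z\le(1-\beta_k)pE_k+\beta_kp^2\max\{E_k,Z\}.$$

If $Z>E_k$, this would imply $Z\le pZ$, which is impossible. Hence $Z\le E_k$, and therefore $Z\le pE_{k+1}$. By convexity and $\tau_k\ge\beta_k$,

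$$\|\Lambda_{k+1}-\theta^*\|^2-\chi_-^2\le(1-\tau_k)E_k+\tau_kpE_k\le E_{k+1}.$$

Thus (30) holds for all $k$, and on $[T_k,T_{k+1})$,

$$V\le\chi_-^2+pE_{k+1}\le\chi_-^2+(\chi^2-\chi_-^2)\exp\Big(-\varrho\sum_{j\le k}\beta_j\Big).$$

Applying (14) to each stack in turn gives $\sum_{j\le k}\beta_j\ge\omega(k+1)-3n_s(t)$. By (13), the sum is also at least $(k+1)\lambda_e/(5\ell)$. Since $k+1\ge(t-\mathcal T)/h$, (24) follows.

*Mean-square bound.* Letting $t\uparrow T_{k+1}$ in (28), with the same $m$, gives

$$\tfrac47\alpha_0\bar\gamma\int_{T_k}^{T_{k+1}}\|\xi\|^2\le V(T_k^-)-V(T_{k+1}^-)+\omega(\chi_-^2+E_k).$$

Summing over $k$ and using $E_k\to0$ bounds the left side of (25) by $7\omega\chi_-^2/(4\alpha_0\bar\gamma h)$. Substituting $\omega\le\sigma/(3\bar\sigma)$ and the definition of $\eta$ yields (25). ∎

Since $X$ remains in $\Omega_X$, the observer bound of Lemma 2 holds for all $t\ge t_\Delta$. If $\delta=0$, then $\chi_-=0$, and the tracking and weight errors converge exponentially to zero. Each stack change subtracts at most a constant from the accelerated exponent. Even if the stack changes at every instant, a rate of order $\lambda_e/\bar\sigma^2$ remains.

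*Remark 1.* The induction gives $\|y_k-\theta^*\|\le\chi$ before Assumption 1 is used at $T_k$. The map $F'$ is $2\rho_0$-Lipschitz. Hence Assumption 1 holds automatically if each stack satisfies $\lambda_{\min}(\Phi(\hat\theta_k^-))\ge(\sigma+4\rho_0\chi)^2$ at the instant it is first used.

*Remark 2.* Combining (24) with (7) gives $\limsup\|\xi\|^2\le(\bar{\mathcal J}\chi_-+\bar\varepsilon)^2/(k_1\alpha_0)$, so a small $\bar\gamma$ does not spoil tracking. This bound uses only the accuracy of the weights. The bound (25) also uses the tracking-driven term (12). For fixed $\eta$, it replaces $\bar{\mathcal J}^2$ by a multiple of $\sigma\bar\sigma$, which is much smaller for a poorly conditioned stack.

A redundant network can have a continuum of ideal weights, and its stack can be singular for every data set. The excitation condition is then relaxed as follows. Let $\Theta^*$ be a nonempty compact set of ideal weights, let $D(\theta)$ be the distance from $\theta$ to $\Theta^*$, and keep the stack fixed.

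**Assumption 2 (Error Bound).** For a known $\sigma\in(0,\bar\sigma]$, every $\theta\in\Theta$ with $D(\theta)\le2\chi$ satisfies $\sigma D(\theta)\le\|F(\theta)\|+\delta$.

For example, take $\Psi=\theta_1\theta_2x$, $f=x$, $\Theta=[\frac12,2]^2$, and $\Theta^*=\{\theta\in\Theta:\theta_1\theta_2=1\}$. Then $\Phi$ is always singular. However, $D(\theta)\le2|\theta_1\theta_2-1|$, so Assumption 2 holds with $\sigma$ equal to half the root mean square of the recorded positions, provided they are not all zero.

The *restarted law* uses (10)–(12) with $\mu=0$, in epochs of $K$ periods, where $K$ is the first index with $c_K\ge16/\sigma^2$. On the $j$th epoch $[T_{jK},T_{(j+1)K})$, the gain in (12) is replaced by

$$\gamma(t)=\bar\gamma\,16^{(t-T_{(j+1)K})/(Kh)} .$$

At the end of each epoch, before the next update, $\hat\theta$ is set to the current $\Lambda$ and $c$ is set to zero. Restarting under an error bound is a standard device in convex optimization [24].

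**Theorem 2.** *Consider (1), (4), and (8) with the restarted law. Let Assumption 2 and (21) hold, and let*

$$10\delta/\sigma_\eta\le\chi\le\sigma_\eta/(20\rho_0).$$

*Suppose that (23) holds for some $\theta^*\in\Theta^*$ and that (6) holds with $2\chi$ in place of $\chi$. Then $K\le52\bar\sigma/\sigma$, and the solution exists with $X\in\Omega_X$ for all $t\ge t_0$. On the $j$th epoch, $j\ge0$,*

$$D(\hat\theta)^2+\frac{\bar\gamma}{16}\|\xi\|^2\le2b_j^2,\qquad b_j\triangleq\max\Big\{2^{-j}\chi,\ \frac{10\delta}{\sigma_\eta}\Big\}.\tag{31}$$

*Proof.* Indices are counted from the start of an epoch, and $c_K$ and $\Lambda_K$ denote values before the restart. Since $c_{k+1}\le1.2c_k$ for $k\ge1$, it follows that $c_K\le19.2/\sigma^2$. The first bound in (14) gives $K\le3(4+\sqrt{\ell c_K})\le52\bar\sigma/\sigma$.

Also $\nu_{k+1}\le\nu_k+1$, so $K\ge\nu_K\ge12\bar\sigma/\sigma$. By (21), $\dot\gamma/\gamma=(\ln16)/(Kh)\le\alpha_0/3$. Within an epoch, $\gamma$ is continuous and $\beta_k=0$, so (26)–(28) remain valid.

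The induction hypothesis is that, after the restart and before the first update of epoch $j$,

$$D(\hat\theta)^2+\bar\gamma\|\xi\|^2/16\le b_j^2 .\tag{32}$$

For $j=0$, this follows from (23) and (26). Given (32), define $V$ on the epoch using a point $\theta^*\in\Theta^*$ nearest to the starting estimate. The definition of $b_j$ gives $\delta+2\rho_0b_j^2\le\sigma_\eta b_j/5$.

As long as $V\le2b_j^2$, convexity gives $\|\Lambda_k-\theta^*\|^2\le2b_j^2$ and $M_k\le2b_j^2$, so Lemmas 1 and 4 apply. Summing (27) and (28) with $m=2b_j^2$, and using $\sum_{k<K}s_k=c_K$, gives

$$V\le b_j^2+c_K(1+\eta)(\delta+2\rho_0b_j^2)^2\le\Big(1+\frac{19.2}{25}\Big)b_j^2<2b_j^2 .$$

Hence $V$ cannot reach $2b_j^2$, either at an update or between updates. This proves (31).

At the end of the epoch, $16\|F(\Lambda_K)\|^2/\sigma^2+\bar\gamma\|\xi\|^2\le2b_j^2$ and $D(\Lambda_K)\le2\chi$. Assumption 2 and the triangle inequality give

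$$\Big(D(\Lambda_K)^2+\frac{\bar\gamma}{16}\|\xi\|^2\Big)^{1/2}\le\frac{b_j}{\sqrt8}+\frac\delta\sigma\le\frac{b_j}2\le b_{j+1}.$$

This is (32) for epoch $j+1$. ∎

## V. Sharpness

### A. Lower Bounds

Consider adaptation laws whose weight states all start at zero. A law is called *quiescent* if $\hat\theta$ stays at zero while $\xi$ and $F(0)$ vanish. The law of [1] and the developed law are quiescent.

A law is called a *gradient law* if it computes one vector $F'(y_k)^\top F(y_k)$ at each $T_k$ and if, when $\xi\equiv0$, every $y_k$ and every $\hat\theta(t)$ lies in the span of the vectors already computed. The developed law is a gradient law.

Let $\chi_\pm^0$ denote the values of $\chi_\pm$ at $\eta=0$. These are the limits of $\chi_\pm$ as $\bar\gamma\to0$.

**Theorem 3.**

*(i) Let $4\rho_0\delta<\sigma^2$ and $\chi^0\in\{\chi_-^0,\chi_+^0\}$. There are a plant and a smooth model satisfying (2) and (3), with $\bar\varepsilon=\delta$ and exact samples, on which every quiescent law has $\Phi(\hat\theta(t))=\sigma^2$ and $\|\tilde\theta(t)\|=\chi^0$ for all $t$.*

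*(ii) Let $0<\sigma<\bar\sigma$, $k\ge1$, and $R_0>0$. There are a plant and an exact linearly parameterized model with $n=n_\theta=k+1$, and an exact stack with $\sigma^2I\preceq\Phi\preceq\bar\sigma^2I$, on which every gradient law has $\|\tilde\theta(t_0)\|=R_0$ and*

$$\|\tilde\theta(T_k^-)\|\ge R_0\Big(\frac{\bar\sigma-\sigma}{\bar\sigma+\sigma}\Big)^k .$$

*Proof.* In both parts, take $x_d\equiv0$ and $X(t_0)=0$.

(i) Let $n=n_\theta=1$, $\Theta=[0,\sigma/\rho_0]$, $\theta^*=\chi^0$, and

$$\Psi(X,\theta)=\sigma\theta-\rho_0\theta^2+\theta x,\qquad f(X)=\theta^*x .$$

Then $\varepsilon\equiv-\delta$. While $\hat\theta=0$, the input is zero and the plant rests at the origin. The samples recorded there give $F(\theta)=\sigma\theta-\rho_0\theta^2$, so $F(0)=0$ and $\Phi(0)=\sigma^2$. A quiescent law therefore never moves.

(ii) This part embeds the classical Chebyshev argument [25] in the closed loop. Let $C$ be the Chebyshev polynomial of degree $k$ on $[\sigma^2,\bar\sigma^2]$. Let $\lambda_0<\dots<\lambda_k$ be the points of this interval where $|C|=1$, and let $q_0,\dots,q_k$ be their Lagrange basis polynomials. Both $C(\lambda_j)$ and $q_j(0)$ alternate in sign, so

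$$\sum_j|q_j(0)|=|C(0)|\le\Big(\frac{\bar\sigma+\sigma}{\bar\sigma-\sigma}\Big)^k .$$

Let $Q=\operatorname{diag}(\lambda_j)$ and $(\theta_j^*)^2=R_0^2|q_j(0)|/|C(0)|$. Take $\Psi(X,\theta)=\sin(x_1)Q^{1/2}\theta$, $f=\Psi(\cdot,\theta^*)$, and one prerecorded sample with $x_1=\pi/2$.

The plant rests at the origin for any weights, so $\xi\equiv0$. Each stack gradient is $Q(y-\theta^*)$. By induction, $\tilde\theta(T_k^-)=P(Q)\theta^*$ for a polynomial $P$ of degree at most $k$ with $P(0)=1$. The Cauchy–Schwarz inequality gives

$$1=\Big(\sum_jq_j(0)P(\lambda_j)\Big)^2\le|C(0)|\sum_j|q_j(0)|P(\lambda_j)^2=\frac{|C(0)|^2\|\tilde\theta(T_k^-)\|^2}{R_0^2}.\qquad∎$$

By part (i), under FE at the current weights, no quiescent law can guarantee an ultimate bound below $\chi_-^0$, or convergence from an initial error of $\chi_+^0$. If $\chi\le\chi_+/2$, then $\varrho\ge1/6$. For $\sigma\le\bar\sigma/2$ and a fixed stack, the exponent in (24) then matches part (ii) up to an absolute factor. These statements concern the class of models satisfying (2) and (3), in unrestricted dimension. A particular architecture may admit better bounds.

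### B. Discussion

Theorem 1 of [1] takes $\Theta=\{\theta:\|\theta\|\le\bar\theta\}$. Its remainder constant comes from a Hessian bound on $\Theta$, so it can be used as $\rho_0$ in (3). Its domain and residual conditions imply that, for some $\chi,\lambda_d>0$,

$$4\rho_q\chi^2\le\frac{\gamma_2}2-\lambda_d,\qquad\iota<\lambda_d\chi^2,\qquad\text{where}\quad\rho_q\ge\frac{(\gamma_1\bar{\mathcal J}\rho_0)^2}{\gamma_2},\quad\iota\ge\gamma_2\bar\theta^2.\tag{33}$$

Here $\rho_q$ and $\iota$ are the constants $\rho_q(A_0)$ and $\iota(A_0)$ of [1]. The square of its ultimate bound is at least $\iota(A)/\lambda_{\mathcal T}$, where

$$\iota(A)\ge\gamma_2^2\bar\theta^2/A,\qquad\lambda_{\mathcal T}\le A/2,\qquad A\le\gamma_2+\gamma_1\lambda_e .\tag{34}$$

**Proposition 1.** *Let $\Psi$ be a fully connected feedforward network with at least one hidden layer. Whenever the hypotheses of [1, Theorem 1] hold, $\gamma_1\lambda_e<\gamma_2/4$, and the ultimate bound of that theorem exceeds $\bar\theta$.*

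*Proof.* By (33),

$$4(\gamma_1\bar{\mathcal J}\rho_0\bar\theta)^2\le4\rho_q\iota<\lambda_d(\gamma_2/2-\lambda_d)\le\gamma_2^2/16,$$

so $8\gamma_1\bar{\mathcal J}\rho_0\bar\theta<\gamma_2$. Let $v$ be a unit vector supported on the first-layer weights. The output weights vanish at $\theta=0$, so $\mathcal J(X,0)v=0$. By (3), $\|\mathcal J(X_i,\hat\theta)v\|\le\min\{\bar{\mathcal J},2\rho_0\bar\theta\}$. Hence $\lambda_e\le2\bar{\mathcal J}\rho_0\bar\theta$ and $\gamma_1\lambda_e<\gamma_2/4$. By (34), the squared ultimate bound is at least $2\gamma_2^2\bar\theta^2/A^2>\frac{32}{25}\bar\theta^2$. ∎

The estimate zero already has weight error at most $\bar\theta$. In contrast, the ultimate bound in (24) is at most $2\delta/\sigma_\eta$ and has no leakage bias. Proposition 1 concerns the certificate in [1], not the simulated performance of that law.

The developed law stores only vectors, but it requires a lower bound on the excitation level, which the law of [1] does not. Least-squares gains, as used in [1], [4], and [5], can precondition the stack at the cost of an $n_\theta\times n_\theta$ matrix, and Theorem 3(ii) does not apply to them. No simulation is reported here, and Assumption 2 has not been checked for the underwater vehicle example of [1].

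## VI. Conclusion

A sampled-data accelerated CL law was developed for an Lb-DNN controller that adapts all layers online. Using the unfiltered weights in the controller removed the momentum cross term, and a one-step inequality for nonlinear least squares replaced convexity. Under FE with a known level and explicit gain, data, and initial conditions, the tracking and weight errors converge to a ball at a rate of order $\sqrt{\lambda_e}/\bar\sigma$ per period on a fixed stack. For the classes of models and laws in Theorem 3, this order is optimal, and both radii are sharp as the tracking-driven gain tends to zero. Restarting extends the accelerated rate to rank-deficient stacks that satisfy a local error bound.

## References

[1] H. Papi and O. S. Patil, "Nesterov-accelerated concurrent learning for Lyapunov-based deep neural networks," arXiv preprint, Oct. 2026.

[2] O. S. Patil, D. M. Le, M. L. Greene, and W. E. Dixon, "Lyapunov-derived control and adaptive update laws for inner and outer layer weights of a deep neural network," *IEEE Control Syst. Lett.*, vol. 6, pp. 1855–1860, 2022.

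[3] G. Chowdhary, T. Yucelen, M. Mühlegg, and E. N. Johnson, "Concurrent learning adaptive control of linear systems with exponentially convergent bounds," *Int. J. Adapt. Control Signal Process.*, vol. 27, no. 4, pp. 280–301, 2013.

[4] R. G. Hart, O. S. Patil, Z. I. Bell, and W. E. Dixon, "Concurrent learning for system identification and control using Lyapunov-based deep neural networks," *IEEE Control Syst. Lett.*, vol. 9, pp. 2957–2962, 2025.

[5] O. S. Patil, "Neural ODEs meet concurrent learning: Stable online learning with Lyapunov guarantees," arXiv:2609.32289, 2026.

[6] J. E. Gaudio, A. M. Annaswamy, M. A. Bolender, E. Lavretsky, and T. E. Gibson, "A class of high order tuners for adaptive systems," *IEEE Control Syst. Lett.*, vol. 5, no. 2, pp. 391–396, 2021.

[7] D. E. Ochoa, J. I. Poveda, A. Subbaraman, G. S. Schmidt, and F. R. Pour-Safaei, "Accelerated concurrent learning algorithms via data-driven hybrid dynamics and nonsmooth ODEs," in *Proc. Learn. Dyn. Control*, PMLR 144, 2021, pp. 866–878.

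[8] J. H. Le and A. R. Teel, "Concurrent learning in high-order tuners for parameter identification," arXiv:2204.01346, 2022.

[9] D. M. Le, O. S. Patil, P. M. Amy, and W. E. Dixon, "Integral concurrent learning-based accelerated gradient adaptive control of uncertain Euler-Lagrange systems," in *Proc. Amer. Control Conf.*, 2022, pp. 806–811.

[10] N. M. Boffi and J.-J. E. Slotine, "Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction," *Neural Comput.*, vol. 33, no. 3, 2021.

[11] D. M. Le, O. S. Patil, C. F. Nino, and W. E. Dixon, "Accelerated gradient approach for deep neural network-based adaptive control of unknown nonlinear systems," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 36, no. 4, pp. 6299–6313, 2025.

[12] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Springer, 2018.

[13] A. V. Gasnikov and Y. E. Nesterov, "Universal method for stochastic composite optimization problems," *Comput. Math. Math. Phys.*, vol. 58, no. 1, pp. 48–64, 2018.

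[14] O. Hinder, A. Sidford, and N. Sohoni, "Near-optimal methods for minimizing star-convex functions and beyond," in *Proc. Conf. Learn. Theory*, 2020.

[15] J. Hermant, J.-F. Aujol, C. Dossal, and A. Rondepierre, "Study of the behaviour of Nesterov accelerated gradient in a non convex setting: The strongly quasar convex case," arXiv:2405.19809, 2024.

[16] K. Gupta and S. Wojtowytsch, "Nesterov acceleration in benignly non-convex landscapes," arXiv:2410.08395, 2024.

[17] S. Kassing and S. Weissmann, "Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak-Łojasiewicz inequality," arXiv:2410.16849, 2024.

[18] Z. Feng and H. Yuan, "Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak–Łojasiewicz inequality," arXiv:2603.21516, 2026.

[19] N. Yudin and A. Gasnikov, "Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems," arXiv:2612.00355, 2026.

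[20] O. S. Patil, B. C. Fallin, C. F. Nino, R. G. Hart, and W. E. Dixon, "Bounds on deep neural network partial derivatives with respect to parameters," arXiv:2503.21007.

[21] H. Brézis, *Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert*. North-Holland, 1973.

[22] T. Yucelen and W. M. Haddad, "Low-frequency learning and fast adaptation in model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 58, no. 4, pp. 1080–1085, 2013.

[23] J. M. Ortega, "The Newton-Kantorovich theorem," *Amer. Math. Monthly*, vol. 75, no. 6, pp. 658–660, 1968.

[24] I. Necoara, Y. Nesterov, and F. Glineur, "Linear convergence of first order methods for non-strongly convex optimization," *Math. Program.*, vol. 175, pp. 69–107, 2019.

[25] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, no. 2, pp. 153–175, 1992.
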